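\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}\newcommand{\cY}{\mathcal Y}
\newcommand{\bbR}{\mathbb R}\newcommand{\bbE}{\mathbb E}
\newcommand{\Kl}{K^\star_\lambda}
\newcommand{\Kb}{K^\star_{\bar\lambda}}
\allowdisplaybreaks

\begin{document}

\title{Globally Optimal Risk-constrained Linear Quadratic Regulator with
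Structured Feedback When Few Nodes Cover the Missing Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a global optimization algorithm for the infinite-horizon linear
quadratic regulator (LQR) with risk constraints and a prescribed sparsity
pattern on the gain. Its complexity is governed by the least number $r$ of
inputs and states that cover all missing links. Every stationary point is shown
to be a centralized optimal gain plus a geometric series of matrices of rank at
most $r$. Moreover, for uniformly conditioned plants the missing links raise the
optimal cost by only $O(r)$, whatever the network size. Combining these facts
with a spectral search over quadratic maps, we find an $\epsilon$-optimal
structured gain in time polynomial in the network size, with a degree
independent of $r$ and $\epsilon$. The prefactor is exponential in a polynomial
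of $r$, the number of constraints, the conditioning, and $\log(1/\epsilon)$. No
quadratic invariance, weak coupling, or zero duality gap is assumed. Finally,
when a group of inputs misses the same $h$ states, $h$ memory variables suffice
for optimality among linear time-invariant controllers of all orders. For fixed
$h$, we compute such a controller in time polynomial in the conditioning and in
$1/\epsilon$ as well.
\end{abstract}

\section{Introduction}\label{sec:IN}

The linear quadratic regulator (LQR) is the standard test case for policy
optimization in control. Although its cost is nonconvex in the feedback gain,
gradient methods reach the global optimum \cite{fazel,bu}. Networked
applications add two requirements to this model: limits on risk, and limits on
which states each input may use.

The first requirement is fairly well understood on its own. The mean-variance
risk can be written as a quadratic constraint \cite{tsiamis}, and under full
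feedback a primal-dual gradient method converges globally \cite{zhao}. Kwon, Ye,
Gupta, and Zhu \cite{kwon} treated both requirements together through a minimax
formulation. Their algorithms aim at a stationary point (SP). They observed in
simulation that its cost is close to the centralized optimum, and left the
landscape of these SPs as an open direction.

The difficulty comes from the second requirement. The stabilizing structured
gains can form exponentially many components \cite{feng}. Static output feedback
stabilization has recently been proved NP-hard \cite{lofberg,ahmadi}, even with
a single input \cite{lofberg,liu}. The main global guarantees therefore tie the
communication graph to the plant. One line of work relies on quadratic
invariance or related conditions \cite{rotkowitz,lessard,furieri}. Another
assumes a spatially local plant and bounds the loss in terms of a large
communication radius \cite{shin,yan}. For a generic plant, neither gives the best
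structured gain to a prescribed accuracy after even one link has failed. With
dynamic controllers, finite-dimensional sufficient statistics are known for some
patterns with signaling, but the remaining gains solve a nonconvex problem
\cite{mahajan}.

Our aim is a global guarantee that asks for no relation between plant and graph.
We measure a pattern by its \emph{cover number} $r$, the least number of rows and
columns of the gain that contain all forced zeros. The main result
(Theorem~\ref{thm:global}) solves the problem with $n$ states, $m$ inputs, $q$
constraints, and conditioning $\Gamma$ to additive accuracy $\epsilon$ in
\begin{align}
(n+m)^{q+O(1)}\cdot\exp\Big(\big(r(q+1)\Gamma\log(2/\epsilon)\big)^{O(1)}\Big)
\label{eq:time}
\end{align}
operations. The conditioning involves operator norms only, so it need not grow
with the network. In comparison, exhaustive search is exponential in the number
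of free gains, which can be almost $mn$. To our knowledge this is the first
approximation scheme of this kind for structured LQR. For patterns with two
levels of information, we also show that a small controller memory makes the
dependence on $\Gamma$ and $1/\epsilon$ polynomial (Theorem~\ref{thm:memory}).

The main obstacle is that a few missing links change \emph{every} entry of the
optimal gain, since the other agents compensate for them and signal through the
plant. We overcome it in three steps. First, this change has low numerical rank
at every SP. Second, a fixed-point construction bounds the price of the pattern
independently of $n$, which gives the global optimum a uniform stability margin.
Third, the costs of a low-rank change depend on a few quadratic functions of its
factors, and we show how to search the joint range of these functions.

Each step has precedents. Output feedback gains were related to perturbed
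Riccati equations in \cite{kucera}, and the low numerical rank of solutions of
Sylvester equations with low-rank data is well known \cite{beckermann}. The
second step uses the shorted operator \cite{anderson} and a matrix completion in
the manner of Parrott \cite{parrott}. Algorithms for $p$ quadratic functions of
$D$ variables go back to \cite{barvinok,grigoriev,bienstock}. They take time
polynomial in $D$ with a degree that grows with $p$. Our Lemma~\ref{lem:net}
shares their use of Lagrange multipliers, and accepts an additive error in
exchange for a fixed degree.

Sec.~\ref{sec:PF} states the problem. Sec.~\ref{sec:LS} describes the SPs and the
price of the pattern. Sec.~\ref{sec:GS} gives the global algorithm,
Sec.~\ref{sec:MM} treats controllers with memory, and Sec.~\ref{sec:CN}
concludes. All proofs are in the Appendix.

\medskip\noindent\textbf{Notations:} $|\cdot|$ and $|\cdot|_1$ are the Euclidean
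and $\ell_1$ norms of a vector. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and
$\|\cdot\|_*$ are the operator, Frobenius, and nuclear norms, and $\preceq$ is
the semidefinite order. Constants in $O(\cdot)$ exponents are absolute. Running
times count real arithmetic operations, with a polynomial charge for each
symmetric eigendecomposition and each Riccati equation.

\section{Problem Formulation}\label{sec:PF}

Consider the system
\begin{align}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\bbR^n,\quad u_t\in\bbR^m,
\end{align}
where the noise is i.i.d.\ with zero mean and covariance $W$. For the policy
$u_t=-Kx_t$ and weights $Q_i,R_i\succeq0$, let
\begin{align*}
J_i(K)=\lim_{t\to\infty}\bbE\big[x_t^\top Q_ix_t+u_t^\top R_iu_t\big],
\qquad i=0,\dots,q,
\end{align*}
with $J_i(K)=\infty$ unless $F_K:=A-BK$ is Schur stable. Given thresholds
$c_i\ge0$, the problem is
\begin{align}
J^\star=\min_{K\in\cK}\ J_0(K)\quad\text{s.t.}\quad J_i(K)\le c_i,\quad
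i=1,\dots,q, \label{eq:opt}
\end{align}
where $\cK=\{K:K_{ab}=0\text{ for all }(a,b)\notin\cE\}$. The mean-variance risk
of \cite{tsiamis,kwon} corresponds to $Q_1=4Q_0WQ_0$ and $R_1=0$, because its
linear term has zero mean here. A pair $(a,b)\notin\cE$ is a \emph{missing link}.

\begin{definition}[Cover number]
A cover consists of a set $\cA$ of inputs and a set $\cB$ of states such that
every missing link $(a,b)$ has $a\in\cA$ or $b\in\cB$. The cover number $r$ is
the least value of $|\cA|+|\cB|$.
\end{definition}

A minimum cover is found by bipartite matching. We fix one, and assume $r\ge1$.
The cover number is at most $k$ if $k$ links fail, if $k$ inputs have arbitrary
restrictions, or if $k$ sensors each reach an arbitrary set of inputs. It is also
at most $k$ for static output feedback with $k$ inputs, or with $k$ unmeasured
states.

For a stabilizing $K$, define
\begin{align*}
\Sigma_K&=F_K\Sigma_KF_K^\top+W, &
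P_i(K)&=Q_i+K^\top R_iK+F_K^\top P_i(K)F_K,\\
H_i(K)&=R_i+B^\top P_i(K)B, & E_i(K)&=R_iK-B^\top P_i(K)F_K.
\end{align*}
Then $J_i(K)=\tr(WP_i(K))$ and $\nabla J_i(K)=2E_i(K)\Sigma_K$.

\begin{assumption}[Conditioning]\label{as:cond}
For a known $\Gamma\ge2$, the matrices $A,B,W,Q_i,R_i$ have operator norm at most
$\Gamma$, and $Q_0,R_0,W\succeq I/\Gamma$. Some stabilizing $K^\circ\in\cK$
satisfies $\|P_0(K^\circ)\|\le\Gamma$.
\end{assumption}

This assumption is in force throughout, and $\epsilon\in(0,1)$. Our algorithms
do not need to know $K^\circ$.

Following \cite{kwon}, take $\cY=[0,\Lambda]^q$ and define
\begin{align}
\cL(K,\lambda)=J_0(K)+\sum_{i\ge1}\lambda_i(J_i(K)-c_i),\qquad
\Phi(K)=\max_{\lambda\in\cY}\cL(K,\lambda).
\end{align}
Write $Q_\lambda=Q_0+\sum_{i\ge1}\lambda_iQ_i$, and similarly $R_\lambda$,
$P_\lambda$, $H_\lambda$, and $E_\lambda$. Let $\Kl$ be the \emph{centralized} LQR
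gain for the weights $(Q_\lambda,R_\lambda)$, so that $E_\lambda(\Kl)=0$. Put
$\cD(\lambda)=\cL(\Kl,\lambda)$. For $\lambda\in\cY$, this is a lower bound on
$\Phi$ over all gains, structured or not.

A stabilizing $K\in\cK$ is an \emph{SP with multiplier} $\lambda\in\cY$ if
$\cL(K,\lambda)=\Phi(K)$ and $\nabla_K\cL(K,\lambda)$ vanishes on $\cE$. The
function $\Phi$ is a maximum of finitely many smooth functions, so each of its
local minimizers on $\cK$ is an SP. A global minimizer exists because $J_0$ has
compact sublevel sets \cite{bu}.

\section{The Landscape of Stationary Points}\label{sec:LS}

At an SP the gradient is supported on the missing links, so its rank is at most
$r$. This restricts the entire gain.

\begin{theorem}[Stationary points]\label{thm:SP}
Let $K$ be an SP with multiplier $\lambda$. Put $\Delta=K-\Kl$ and
$E=E_\lambda(K)$. Then $\rank E\le r$,
\begin{align}
\Delta=H_\lambda(\Kl)^{-1}\Big(E+\sum_{t\ge1}B^\top(F_{\Kl}^\top)^{t-1}
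\Delta^\top E\,F_K^t\Big), \label{eq:series}
\end{align}
and
\begin{align}
\Phi(K)-\cD(\lambda)\le r\,\|P_\lambda(K)\|\,\|\Sigma_{\Kl}\|. \label{eq:gap}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{ap:SP}. Each term of \eqref{eq:series} has rank at
most $r$, and the terms decay at the rate of the closed loop. The total cost is at
least $n/\Gamma^2$. Hence \eqref{eq:gap} says that any SP with a bounded
multiplier and value matrix, even a spurious one, has relative gap $O(r/n)$ to the
centralized optimum.

Theorem~\ref{thm:SP} does not say that the global minimizer has a bounded value
matrix. The usual sublevel set argument gives only a bound of order $n$. The next
result removes this dependence.

\begin{theorem}[Price of the pattern]\label{thm:price}
For every $\lambda\ge0$ there is a stabilizing $\tilde K\in\cK$ with
\begin{align}
\cL(\tilde K,\lambda)-\cD(\lambda)&\le2r\,\|P_\lambda(K^\circ)\|\,
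\|\Sigma_{\Kl}\|, \label{eq:price}\\
|J_i(\tilde K)-J_i(\Kl)|&\le r\,(\Gamma+|\lambda|_1)^{O(1)},
\qquad i=0,\dots,q. \label{eq:pricei}
\end{align}
\end{theorem}

The proof in Appendix~\ref{ap:price} keeps the covering rows and columns of
$K^\circ$ and completes the rest of the matrix. The linear dependence on $r$
cannot be improved, as $r$ decoupled copies of one plant show.

\section{A Global Search Algorithm}\label{sec:GS}

Theorem~\ref{thm:SP} suggests searching over low-rank corrections to $\Kl$. Their
factors still have a number of entries proportional to $n+m$, which rules out a
grid. We use the following tool instead, proved in Appendix~\ref{ap:net}.

\begin{lemma}[Range of a quadratic map]\label{lem:net}
Let $f:\bbR^D\to\bbR^p$ have polynomial coordinates of degree at most two and be
$1$-Lipschitz on the unit ball. For $\delta\in(0,1)$, one can compute a set
$\mathcal N$ of $(2p/\delta)^{O(p^2)}$ points of the ball, in
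$(2p/\delta)^{O(p^2)}D^{O(1)}$ operations, with the following property. For every
$\theta$ in the ball, some $\theta'\in\mathcal N$ satisfies
$|f(\theta')-f(\theta)|\le\delta$.
\end{lemma}

Fix $\bar K=\Kl$ and a horizon $T$. We consider gains
\begin{align}
K(\theta)=\bar K+UZ^\top,\qquad U\in\bbR^{m\times d},\quad
Z\in\bbR^{n\times d},\quad d=r(T+1), \label{eq:family}
\end{align}
whose pairs of columns $(U_j,Z_j)$ are of three kinds.
\begin{itemize}
\item There is one pair for each $a\in\cA$. Here $U_j$ is the $a$-th unit vector,
and $Z_{bj}=-\bar K_{ab}$ whenever $(a,b)$ is missing.
\item There is one pair for each $b\in\cB$. Here $Z_j$ is the $b$-th unit vector,
$U_j$ vanishes on $\cA$, and $U_{aj}=-\bar K_{ab}$ whenever $a\notin\cA$ and
$(a,b)$ is missing.
\item In the other $rT$ pairs, $U_j$ vanishes on $\cA$ and $Z_j$ vanishes on $\cB$.
\end{itemize}
The vector $\theta$ collects all entries not prescribed above. By construction,
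$K(\theta)\in\cK$ for every $\theta$.

Let $\bar F,\bar H_i,\bar E_i$ denote $F_{\bar K},H_i(\bar K),E_i(\bar K)$, and
put $\Theta=[Z,\bar E_0^\top U,\dots,\bar E_q^\top U]$. Let $f(\theta)$ list the
entries of
\begin{align}
U^\top\bar H_iU,\qquad \Theta^\top\bar F^sBU,\qquad
\Theta^\top\bar F^sW(\bar F^t)^\top\Theta,\qquad
0\le i\le q,\quad 0\le s,t\le T. \label{eq:forms}
\end{align}
Both $U$ and $\Theta$ are affine in $\theta$. Thus $f$ is a quadratic map with
$p=O((q+1)^2r^2T^4)$ coordinates, a number independent of $n$ and $m$.

Algorithm~\ref{alg:GS} searches the range of $f$. Its absolute constants
$C_1,C_2,C_3$ are chosen sufficiently large, in this order.

\begin{algorithm}[t]
\caption{Low-rank Global Search}\label{alg:GS}
\DontPrintSemicolon
{\bf Inputs:} the problem data, $\Gamma$, $\Lambda$, a time constant $\tau\ge1$,
and an accuracy $\epsilon$.\;
Set $\Omega=\Gamma(1+\Lambda)(1+q)r\tau/\epsilon$, $\ \eta=\Omega^{-C_2}$, and
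$T=\lceil\tau\log(1/\eta)\rceil$.\;
\For{$\lambda$ in a grid of $\cY$ with mesh $\eta/n$}{
Compute $\bar K=\Kl$ and the map $f$ in \eqref{eq:forms}.\;
Apply Lemma~\ref{lem:net}, after rescaling, to $f$ on the ball
$|\theta|\le\Omega^{C_1}$ with accuracy $\Omega^{-C_3T}$.\;
Add $K(\theta)$ to the list for every $\theta\in\mathcal N$ for which it is
stabilizing.\;}
{\bf Return:} the list, and a member with the least value of $\Phi$.
\end{algorithm}

Call $K$ \emph{$(\Gamma,\tau)$-stable} if $\|K\|\le\Gamma$ and
$\|F_K^t\|\le\Gamma e^{-t/\tau}$ for all $t\ge0$. The list reproduces the costs of
all such SPs, in every component of the stabilizing set.

\begin{theorem}[Listing the SPs]\label{thm:list}
Algorithm~\ref{alg:GS} takes
$(n+m)^{q+O(1)}\exp\big((r(q+1)\tau\log\Omega)^{O(1)}\big)$ operations. For every
$(\Gamma,\tau)$-stable SP $K$, its list contains a gain $K'\in\cK$ with
$|J_i(K')-J_i(K)|\le\epsilon$ for $i=0,\dots,q$.
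\end{theorem}

The proof is in Appendix~\ref{ap:list}. Together with Theorem~\ref{thm:price}, it
yields our main result, proved in Appendix~\ref{ap:global}.

\begin{theorem}[Global optimality]\label{thm:global}
With suitable inputs, Algorithm~\ref{alg:GS} performs each of the following tasks
within the operation count \eqref{eq:time}.
\begin{itemize}
\item[(a)] If $\Lambda\le\Gamma$, it finds $K\in\cK$ with
$\Phi(K)\le\min_{\cK}\Phi+\epsilon$. For $q=0$, this solves the structured LQR
problem to accuracy $\epsilon$.
\item[(b)] If $J_i(K^\circ)\le c_i-n/\Gamma$ for $i=1,\dots,q$, it finds $K\in\cK$
with
\[
J_0(K)\le J^\star+\epsilon,\qquad J_i(K)\le c_i+\epsilon,\quad i=1,\dots,q.
\]
In this case one also has
$J^\star-\sup_{\lambda\ge0}\cD(\lambda)\le r((q+1)\Gamma)^{O(1)}$.
\end{itemize}
\end{theorem}

The hypothesis of (b) is strict feasibility with a fixed slack per state, the
natural scale for a network-wide risk. The returned gain is stabilizing and
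respects the pattern exactly. The error $\epsilon$ refers to the total cost, not
to the cost per agent.

\begin{remark}[Role of the parameters]
The case $r=1$ contains single-input static output feedback, whose stabilization
problem is NP-hard in continuous time \cite{lofberg,liu}. One should therefore not
expect a bound in terms of $r$ alone. Theorem~\ref{thm:list} identifies the
relevant second parameter as the closed-loop time constant, since the magnitudes
of the data enter its exponent only through their logarithms. The prefactor in
\eqref{eq:time} is large, and we make no claim of practical efficiency. Sparse
graphs such as long radial networks have $r$ of order $n$, and for them the bound
gives no improvement.
\end{remark}

\section{Feedback with Memory}\label{sec:MM}

Suppose now that the inputs in a set $\cA$ all miss the same $h$ states, and that
the other inputs see everything. The set $\cA$ may be large. Let
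$S\in\bbR^{n\times h}$ consist of the unit vectors of the hidden states, and let
$y_t$ collect the other states. For a generic plant this pattern is not
quadratically invariant, because the informed inputs can signal the hidden states
through $y_t$.

A \emph{controller with memory} has two vectors of memory variables, $\zeta_t$ and
$\xi_t$, of arbitrary finite dimensions. The inputs in $\cA$ and $\zeta_{t+1}$ are
fixed linear functions of $(\zeta_t,y_t)$. The other inputs and $\xi_{t+1}$ are
fixed linear functions of $(\xi_t,\zeta_t,x_t)$. The closed loop must be Schur
stable. The functions $J_i$, $\cL$, and $\Phi$ extend to this class, which
contains all stabilizing gains in $\cK$.

For $\kappa\in\bbR^{m\times h}$ with zero rows on $\cA$, put $G=AS-B\kappa$ and
\begin{align}
\varphi_\kappa(V)=\big(S^\top(W+GVG^\top)^{-1}S\big)^{-1}
=\min_{z^\top S=I}\ z^\top(W+GVG^\top)z, \label{eq:phi}
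\end{align}
where the minimum is in the semidefinite order. Call $\kappa$ \emph{admissible} if
$\varphi_\kappa(V)\preceq V$ for some $V\succeq0$. The map $\varphi_\kappa$ is
monotone and continuous. Its iterates from $0$ therefore increase to the least
such matrix, a fixed point $V_\kappa$. The corresponding minimizer is
$z=(W+GV_\kappa G^\top)^{-1}SV_\kappa$. Define the controller
$\cC(\lambda,\kappa)$, with $\zeta_t\in\bbR^h$, by
\begin{align}
e_t=z^\top x_t-\zeta_t,\quad \hat x_t=x_t-Se_t,\quad
u_t=-\Kl\hat x_t-\kappa e_t,\quad \zeta_{t+1}=z^\top F_{\Kl}\hat x_t.
\label{eq:ctrl}
\end{align}
Since $(I-Sz^\top)S=0$, the estimate $\hat x_t$ depends only on $(\zeta_t,y_t)$.
Hence \eqref{eq:ctrl} respects the pattern.

\begin{theorem}[Optimal memory]\label{thm:memory}
For every controller with memory $\cC$, there are $\lambda\in\cY$ and an
admissible $\kappa$ such that $\cC(\lambda,\kappa)$ is stabilizing and
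$\Phi(\cC(\lambda,\kappa))\le\Phi(\cC)$. A controller of this form with
$\Phi\le\inf_\cC\Phi(\cC)+\epsilon$ can be computed in
\[
\big((n+m)\Gamma(1+\Lambda)(1+q)/\epsilon\big)^{O((q+1)^2h^4)}
\]
operations.
\end{theorem}

The proof is in Appendix~\ref{ap:memory}. If $K^\circ$ is feasible for
\eqref{eq:opt}, then $\inf\Phi\le J_0(K^\circ)\le n\Gamma^2$. Taking
$\Lambda=(n\Gamma^2+1)/\epsilon$ then gives a controller that violates the
constraints by at most $\epsilon$. Its cost exceeds that of any feasible
controller with memory by at most $\epsilon$.

\begin{remark}[Common information]
The split of \eqref{eq:ctrl} into a common estimate and a private correction
follows the common information approach \cite{mahajan}. What
Theorem~\ref{thm:memory} adds is the global optimization of the signaling gain
$\kappa$, under constraints. The comparison class is linear and time-invariant.
Nonlinear strategies can do better when signaling is possible
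\cite{witsenhausen}.
\end{remark}

\section{Conclusions}\label{sec:CN}

The cover number of the missing links controls the shape of the SPs of
risk-constrained structured LQR, the price of the pattern, and the complexity of
global optimization. When it is bounded, along with the conditioning and the
number of constraints, the global optimum can be approximated in time polynomial
in the network size. For two levels of information and few hidden states, memory
makes the running time polynomial in the conditioning and accuracy too. Our
algorithms use the system matrices, and a version based only on cost evaluations
remains open. So does the case of memory with hidden sets that differ between
agents.

\appendix

\subsection{Standard Facts}\label{ap:facts}

Let $K$ be stabilizing, and write $\tilde u_t=u_t+Kx_t$ for a process generated by
another linear controller.

\emph{(F1) Cost difference.} In steady state, add
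$\bbE[x_{t+1}^\top P_i(K)x_{t+1}-x_t^\top P_i(K)x_t]=0$ to the stage cost. This
shows, as in \cite{fazel}, that the $i$-th cost of the other controller is
\begin{align}
J_i(K)+\bbE\big[\tilde u^\top H_i(K)\tilde u-2\tilde u^\top E_i(K)x\big].
\label{eq:pd}
\end{align}
In particular, if $K+\Delta$ is stabilizing, then
\begin{align}
J_i(K+\Delta)-J_i(K)=\tr\big[\Sigma_{K+\Delta}\,\Delta^\top
(H_i(K)\Delta+2E_i(K))\big]. \label{eq:pd2}
\end{align}

\emph{(F2) Lyapunov bounds.} Let $\Omega\ge\Gamma$. If $\|P_\lambda(K)\|\le\Omega$
for some $\lambda\ge0$, or if $\|K\|,\|\Sigma_K\|\le\Omega$, then the corresponding
Lyapunov equation gives $\|F_K^t\|^2\le\Omega^2(1-\Omega^{-2})^t$ and
$\|K\|\le\Omega$. So $K$ is $(\Omega,2\Omega^2)$-stable. Conversely, if $K$ is
$(\Omega,\Omega)$-stable, then $\sum_t\|F_K^t\|$ and the norms of $\Sigma_K$,
$P_i(K)$, $H_i(K)$, $E_i(K)$ are at most $\Omega^{O(1)}$. These facts apply to
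$\Kl$, because
\[
P_\lambda(\Kl)\preceq P_\lambda(K^\circ)\preceq(1+\Gamma^2|\lambda|_1)P_0(K^\circ).
\]
Also, let $K$ be $(\Gamma,\tau)$-stable with $\tau\ge1$. Expanding the power gives
$\|F_{K+\Delta}^t\|\le\Gamma(e^{-1/\tau}+\Gamma^2\|\Delta\|)^t$. Hence $K+\Delta$
is $(2\Gamma,2\tau)$-stable whenever $\|\Delta\|\le1/(6\Gamma^2\tau)$.

\emph{(F3) Covariance bound.} We have $x_{t+1}=F_Kx_t+w_t+B\tilde u_t$. In steady
state, or starting from $x_0=0$, the triangle inequality in mean square gives
\[
\|\Cov(x_t)\|^{1/2}\le\|\Sigma_K\|^{1/2}
+\Big(\sum_{s\ge0}\|F_K^sB\|\Big)\sup_{s<t}\big(\bbE|\tilde u_s|^2\big)^{1/2}.
\]

\emph{(F4) Self-consistent multipliers.} If $g:\cY\to\bbR^q$ is continuous, some
$\bar\lambda\in\cY$ maximizes $\lambda\mapsto\lambda^\top g(\bar\lambda)$ over
$\cY$. Indeed, take a Brouwer fixed point of the map that projects
$\lambda+g(\lambda)$ onto $\cY$.

\subsection{Proof of Theorem~\ref{thm:SP}}\label{ap:SP}

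Fix $\lambda$ and drop it from the subscripts. Bars refer to $\bar K=\Kl$. The
gradient $2E\Sigma_K$ is supported on $r$ rows and columns, and $\Sigma_K$ is
invertible. So $\rank E\le r$.

Write $P=P(K)$ and $F=F_K=\bar F-B\Delta$. Using $B^\top PF=RK-E$ and
$B^\top\bar P\bar F=R\bar K$, the two Lyapunov equations become
\begin{align*}
P=Q+\bar K^\top RK+\bar F^\top PF+\Delta^\top E,\qquad
\bar P=Q+\bar K^\top RK+\bar F^\top\bar PF.
\end{align*}
Subtracting and iterating gives
$P-\bar P=\sum_{t\ge0}(\bar F^\top)^t\Delta^\top EF^t$. Moreover,
\[
\bar H\Delta=RK-B^\top\bar PF=E+B^\top(P-\bar P)F.
\]
This proves \eqref{eq:series}, in fact for every stabilizing $K$.

We record a consequence. For $K=K^\star_{\lambda'}$ we have
$E_\lambda(K)=\sum_{i\ge1}(\lambda_i-\lambda_i')E_i(K)$. Then \eqref{eq:series} and
(F2) give
\begin{align}
\|K^\star_{\lambda'}-\Kl\|\le(\Gamma+|\lambda|_1+|\lambda'|_1)^{O(1)}
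|\lambda-\lambda'|_1. \label{eq:lip}
\end{align}

Next, for an arbitrary $P\succeq0$, let $H=R+B^\top PB$ and $K_P=H^{-1}B^\top PA$.
Completing the square gives
\begin{align}
\cT_K(P):=Q+K^\top RK+F_K^\top PF_K=\cR(P)+(K-K_P)^\top H(K-K_P), \label{eq:square}
\end{align}
where $\cR(P):=\cT_{K_P}(P)\succ0$. Suppose that $N:=P-\cR(P)\succeq0$. Then
$P\preceq\cT_{\bar K}(P)+N$, so $P-\bar P\preceq\sum_t(\bar F^\top)^tN\bar F^t$.
Since $N\preceq P$, it follows that
\begin{align}
\tr(W(P-\bar P))\le\tr(N\Sigma_{\bar K})\le\rank(N)\,\|P\|\,\|\Sigma_{\bar K}\|.
\label{eq:res}
\end{align}
For $P=P(K)$ we have $E=H(K-K_P)$, and hence $N=E^\top H^{-1}E$. As
$\Phi(K)=\cL(K,\lambda)$, inequality \eqref{eq:res} gives \eqref{eq:gap}.
\hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:price}}\label{ap:price}

Keep the notation of Appendix~\ref{ap:SP}. Let $S_1$ and $S_2$ consist of the unit
vectors indexed by $\cA$ and $\cB$. Terms involving an empty set are omitted.

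\emph{Step 1: the rows.} For $P\succeq0$, put
\[
K^+=K_P+H^{-1}S_1(S_1^\top H^{-1}S_1)^{-1}S_1^\top(K^\circ-K_P),\qquad
\cR^+(P)=\cT_{K^+}(P).
\]
Then $S_1^\top K^+=S_1^\top K^\circ$. By \eqref{eq:square}, the matrix
$\cR^+(P)-\cR(P)$ is positive semidefinite with rank at most $|\cA|$. The columns
of $H(K^+-K_P)$ lie in the range of $S_1$. Therefore
\begin{align}
\cT_K(P)=\cR^+(P)+(K-K^+)^\top H(K-K^+)\quad\text{whenever }
S_1^\top K=S_1^\top K^\circ. \label{eq:pyth}
\end{align}

\emph{Step 2: a fixed point.} Let $P^{\rm up}=2P(K^\circ)$. For
$0\preceq P\preceq P^{\rm up}$,
\[
\cR^+(P)\preceq\cT_{K^\circ}(P)\preceq\cT_{K^\circ}(P^{\rm up})
\preceq P^{\rm up}-Q.
\]
So $X:=P^{\rm up}-\cR^+(P)$ is positive definite. The matrix
$X_\cB:=XS_2(S_2^\top XS_2)^{-1}S_2^\top X$ has rank $|\cB|$ and satisfies
$0\preceq X_\cB\preceq X$. Thus $P\mapsto\cR^+(P)+X_\cB$ maps the compact convex
set $\{0\preceq P\preceq P^{\rm up}\}$ continuously into itself. From now on, $P$
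is a fixed point, which exists by Brouwer's theorem. Then $P-\cR(P)$ is positive
semidefinite with rank at most $r$.

\emph{Step 3: the columns.} Define
\[
\tilde K=K^++(K^\circ-K^+)S_2(S_2^\top XS_2)^{-1}S_2^\top X.
\]
It satisfies $S_1^\top\tilde K=S_1^\top K^\circ$ and $\tilde KS_2=K^\circ S_2$, so
$\tilde K\in\cK$. By \eqref{eq:pyth},
\[
(K^\circ-K^+)^\top H(K^\circ-K^+)=\cT_{K^\circ}(P)-\cR^+(P)\preceq X.
\]
Hence $(\tilde K-K^+)^\top H(\tilde K-K^+)\preceq X_\cB$, and \eqref{eq:pyth} gives
$\cT_{\tilde K}(P)\preceq P$. It follows that $\tilde K$ is stabilizing and
$\bar P\preceq P(\tilde K)\preceq P\preceq P^{\rm up}$. Now \eqref{eq:res} gives
\eqref{eq:price}.

\emph{Step 4: the individual costs.} The matrix $\tilde K-K_P$ has rank at most
$r$. Its norm is at most $(\Gamma+|\lambda|_1)^{O(1)}$, since
$\tilde K^\top R\tilde K\preceq P$ and $K_P^\top RK_P\preceq P$. Also,
\[
K_P-\bar K=H^{-1}B^\top(P-\bar P)\bar F,\qquad
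\|P-\bar P\|_*\le\Gamma\tr(W(P-\bar P)).
\]
With \eqref{eq:res}, this gives
$\|\tilde K-\bar K\|_*\le r(\Gamma+|\lambda|_1)^{O(1)}$. Fact (F2) bounds
$\|\Sigma_{\tilde K}\|$, and \eqref{eq:pd2} then gives \eqref{eq:pricei}.
\hfill\qedsymbol

\subsection{Proof of Lemma~\ref{lem:net}}\label{ap:net}

After adding one unused coordinate, it suffices to treat the unit sphere. Put
$\gamma=\delta/(21p)<1/10$. Keeping $\gamma$ fixed, we show by induction on $p$ how
to list points of the sphere whose images come within $21p\gamma$ of the image of
every point of the sphere. For $p=0$, any one point will do.

Let $p\ge1$, and write $\nabla(\mu^\top f)(\theta)=M_\mu\theta+b_\mu$ for
$\mu\in\bbR^p$. The Lipschitz bound gives $|M_\mu\theta+b_\mu|\le|\mu|$ on the
ball, and therefore $\|M_\mu\|\le|\mu|$. Fix a unit vector $v$.

Given a target on the sphere, let $\theta^*$ maximize $v^\top\theta$ over the
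points of the sphere with the same image. The map
$\theta\mapsto(f(\theta),|\theta|^2,v^\top\theta)$ is not open at $\theta^*$, so its
differential there is not onto. Hence
$M_\mu\theta^*+b_\mu+\alpha\theta^*+\beta v=0$ for some unit vector
$(\mu,\alpha,\beta)$. The procedure branches over a $\gamma^3$-net of the unit
sphere of $\bbR^{p+2}$. In one branch,
\begin{align}
|M\theta^*+b_\mu+\beta v|\le2\gamma^3,\qquad M:=M_\mu+\alpha I. \label{eq:fj}
\end{align}

Let $\mathcal V_0$ be spanned by the eigenvectors of $M$ with eigenvalues in
$[-\gamma,\gamma]$, and let $\mathcal V=\mathcal V_0\cap b_\mu^\perp$. Inverting
$M$ on $\mathcal V_0^\perp$ in \eqref{eq:fj} determines the component of $\theta^*$
in $\mathcal V_0^\perp$ to within $2\gamma^2$. The complement of $\mathcal V$ in
$\mathcal V_0$ has dimension at most one, and we branch over a $\gamma^2$-grid for
that component. After projecting onto the unit ball, one branch holds a vector
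$\theta_0\perp\mathcal V$ with $|\theta_0|\le1$ that is within $3\gamma^2$ of the
component of $\theta^*$ in $\mathcal V^\perp$.

If $\mathcal V=\{0\}$, we list $\theta_0/|\theta_0|$, which is within $6\gamma^2$ of
$\theta^*$. Otherwise, let $\rho=(1-|\theta_0|^2)^{1/2}$ and consider the
subsphere
\[
\mathcal S=\{\theta_0+y:\ y\in\mathcal V,\ |y|=\rho\}.
\]
The squared norm of the $\mathcal V$-component of $\theta^*$ differs from $\rho^2$
by at most $6\gamma^2$. So $\mathcal S$ has a point within
$3\gamma^2+\sqrt6\,\gamma\le3\gamma$ of $\theta^*$. On $\mathcal S$, the vector $y$
is orthogonal to $\theta_0$ and $b_\mu$ and has fixed length. Therefore
\[
\mu^\top f(\theta_0+y)=\text{const}+\theta_0^\top My+\tfrac12y^\top My,
\qquad |My|\le\gamma.
\]
Thus $\mu^\top f$ varies by at most $3\gamma$ on $\mathcal S$.

Since $\mathcal V_0\ne\{0\}$, we have $|\alpha|\le|\mu|+\gamma$. By \eqref{eq:fj},
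$|\beta|\le|\mu|+|\alpha|+2\gamma^3$. As $|\mu|+|\alpha|+|\beta|\ge1$, these
inequalities force $|\mu|\ge1/6$. So the component of $f$ along $\mu$ varies by at
most $18\gamma$ on $\mathcal S$.

The component of $y\mapsto f(\theta_0+\rho y)$ in $\mu^\perp$ is a quadratic map
with $p-1$ coordinates, and it is $1$-Lipschitz on the unit ball of $\mathcal V$.
Apply the induction hypothesis to it. The total error is at most
$21(p-1)\gamma+18\gamma+3\gamma=21p\gamma$.

Branches in which a step is undefined are discarded. The branching does not
depend on the target. The tree has depth at most $p$ and branching factor
$\gamma^{-O(p)}$, and each node requires one eigendecomposition and polynomially
many other operations.
\hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:list}}\label{ap:list}

We call a quantity \emph{bounded} if it is at most $\Omega^{O(1)}$, and
\emph{small} if it is at most $\eta\Omega^{O(1)}$. These exponents never depend on
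$C_2$ or $C_3$. Choosing $C_2$ large therefore makes each small quantity less than
any prescribed power of $1/\Omega$. Let $K$ be a $(\Gamma,\tau)$-stable SP with
multiplier $\lambda$.

\emph{Step 1: a nearby gain in the family.} Let $\bar K$ be the centralized gain at
the grid point nearest to $\lambda$. By \eqref{eq:lip},
$\|\bar K-\Kl\|_*\le n\|\bar K-\Kl\|$ is small. The $t$-th term of
\eqref{eq:series} has rank at most $r$ and norm at most $\Omega^{O(1)}e^{-t/\tau}$.
The sum $\Delta_T$ of the terms with $t<T$ thus has rank at most $rT$ and bounded
nuclear norm, and $\|\bar K+\Delta_T-K\|_*$ is small.

Let $\hat K$ agree with $K$ on the covering rows and columns, and with
$\bar K+\Delta_T$ on the remaining submatrix. Passing to a submatrix does not
increase rank or nuclear norm, so $\|\hat K-K\|_*$ is small. By (F2), $\hat K$ is
$(2\Gamma,2\tau)$-stable. By \eqref{eq:pd2}, each $|J_i(\hat K)-J_i(K)|$ is small.

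Moreover, $\hat K=K(\hat\theta)$ for some $\hat\theta$. The first two kinds of
pairs in \eqref{eq:family} reproduce the covering rows and columns of $K-\bar K$.
The third kind factors the remaining submatrix of $\Delta_T$. Splitting its
singular values equally between the two factors makes their squared Frobenius
norms equal to its nuclear norm. Hence $|\hat\theta|$ is bounded, and we choose
$C_1$ so that $|\hat\theta|\le\Omega^{C_1}$. On this ball, $\|U\|_F$ and
$\|\Theta\|_F$ are bounded.

\emph{Step 2: the first $T$ steps depend only on $f$.} Let
$F=F_{K(\theta)}=\bar F-BUZ^\top$, and put
\[
X_t=\Theta^\top F^tBU,\qquad Y_t=\Theta^\top F^tW(F^t)^\top\Theta.
\]
Telescoping gives
\begin{align}
\Theta^\top F^t=\Theta^\top\bar F^t-\sum_{s<t}X_{t-1-s}Z^\top\bar F^s.
\label{eq:tele}
\end{align}
Recall that $Z$ is a block of $\Theta$. Multiplying \eqref{eq:tele} by $BU$ gives a
recursion for $X_t$ whose coefficients are among \eqref{eq:forms}. Substituting
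\eqref{eq:tele} into $Y_t$ then expresses $Y_0,\dots,Y_T$ as polynomials in
$f(\theta)$.

The matrices in \eqref{eq:forms} are bounded on the ball. By induction on $t$, for
any two points of the ball, the matrices $X_t$ and $Y_t$ with $t\le T$ differ by at
most $\Omega^{O(T)}$ times the distance between the values of $f$. For $C_3$ large,
Lemma~\ref{lem:net} therefore supplies $\theta\in\mathcal N$ such that
\begin{align}
\sum_{t\le T}\|Y_t-\hat Y_t\|_*+
\sum_{i}\|U^\top\bar H_iU-\hat U^\top\bar H_i\hat U\|_*\le\eta, \label{eq:match}
\end{align}
where hats refer to $\hat\theta$. The gain $K'=K(\theta)$ may be far from $\hat K$,
so its stability still needs a proof.

\emph{Step 3: stability.} Since $\hat K$ is $(2\Gamma,2\tau)$-stable, the sum
$\sum_{t<T}\tr\hat Y_t$ is bounded and $\tr\hat Y_T$ is small. By
\eqref{eq:match}, the same holds without hats. In particular,
$\|\Theta^\top F^T\|_F^2\le\Gamma\tr Y_T$ is small.

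Let $\Sigma^{(t)}=\sum_{s<t}F^sW(F^s)^\top$ and
$\sigma_t=\tr(Z^\top\Sigma^{(t)}Z)$. Both are nondecreasing in $t$, and $\sigma_T$
is bounded. Apply (F3) with the gain $\bar K$, for which $\tilde u=-UZ^\top x$. Also
use $\Sigma^{(t)}\preceq\Sigma^{(T)}+F^T\Sigma^{(t)}(F^T)^\top$. We obtain
\[
\|\Sigma^{(t)}\|\le\Omega^{O(1)}(1+\sigma_t),\qquad
\sigma_t\le\sigma_T+\|Z^\top F^T\|_F^2\,\|\Sigma^{(t)}\|.
\]
The last coefficient is small, so $\|\Sigma^{(t)}\|$ is bounded uniformly in $t$.
As $W\succ0$, the gain $K'$ is stabilizing and $\|\Sigma_{K'}\|$ is bounded.

\emph{Step 4: the costs.} We have
\[
\Theta^\top\Sigma_{K'}\Theta=\sum_{t<T}Y_t+
(\Theta^\top F^T)\Sigma_{K'}(\Theta^\top F^T)^\top.
\]
The last term has small nuclear norm, and the same is true with hats. By
\eqref{eq:match}, the difference
$\Theta^\top\Sigma_{K'}\Theta-\hat\Theta^\top\Sigma_{\hat K}\hat\Theta$ has small
nuclear norm. By \eqref{eq:pd2},
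\[
J_i(K')=J_i(\bar K)+\tr\big[(U^\top\bar H_iU)(Z^\top\Sigma_{K'}Z)\big]
+2\tr\big[(\bar E_i^\top U)^\top\Sigma_{K'}Z\big].
\]
Apart from the constant $J_i(\bar K)$, this involves only $U^\top\bar H_iU$ and
blocks of $\Theta^\top\Sigma_{K'}\Theta$. Hence $|J_i(K')-J_i(\hat K)|$ is small.
With Step~1, we get $|J_i(K')-J_i(K)|\le\epsilon$ for $C_2$ large.

Finally, the grid has $n^q\Omega^{O(q)}$ points. Each call to Lemma~\ref{lem:net}
has $D\le(n+m)d$, $p=O((q+1)^2r^2T^4)$, and $\log(1/\delta)=O(T\log\Omega)$, where
$T=O(\tau\log\Omega)$. This gives the operation count.
\hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:global}}\label{ap:global}

In both cases we find $\bar\lambda\in\cY$ such that
\begin{align}
|\bar\lambda|_1\le((q+1)\Gamma)^{O(1)},\qquad
\min_\cK\Phi\le\cD(\bar\lambda)+r((q+1)\Gamma)^{O(1)}. \label{eq:crit}
\end{align}
We first explain why this suffices. Let $K^*$ minimize $\Phi$ on $\cK$, and put
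$\tilde u=(\Kb-K^*)x$ in its steady state. By \eqref{eq:pd},
\[
\bbE|\tilde u|^2\le\Gamma\big(\cL(K^*,\bar\lambda)-\cD(\bar\lambda)\big)
\le\Gamma\big(\Phi(K^*)-\cD(\bar\lambda)\big).
\]
This bounds $\|K^*\|$, since $\Sigma_{K^*}\succeq I/\Gamma$. It also bounds
$\|\Sigma_{K^*}\|$, by (F3). By (F2), $K^*$ is a $(\Gamma',\tau)$-stable SP with
$\Gamma',\tau=(r(q+1)\Gamma)^{O(1)}$.

Run Algorithm~\ref{alg:GS} with $\Gamma'$, $\tau$, and accuracy
$\epsilon/(1+q\Lambda)$. By Theorem~\ref{thm:list}, it returns $K$ with
$\Phi(K)\le\min_\cK\Phi+\epsilon$. The operation count is \eqref{eq:time} as long
as $\Lambda\le(r(q+1)\Gamma/\epsilon)^{O(1)}$.

\emph{(a)} Apply (F4) to $g_i(\lambda)=J_i(\Kl)-c_i$, which is continuous by
\eqref{eq:lip}. This gives $\bar\lambda\in\cY$ with $\Phi(\Kb)=\cD(\bar\lambda)$.
The gain $\tilde K$ of Theorem~\ref{thm:price} satisfies
$\Phi(\tilde K)\le\Phi(\Kb)+(1+q\Lambda)\,r(\Gamma+q\Lambda)^{O(1)}$. This proves
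\eqref{eq:crit}.

\emph{(b)} Put $\Lambda_0=2\Gamma^3+1$. Let $\omega=r((q+1)\Gamma)^{O(1)}$ bound the
right side of \eqref{eq:pricei} on $[0,\Lambda_0]^q$. We claim that
\begin{align}
J^\star\le\cD(\bar\lambda)+\Lambda_0\omega\quad\text{for some }
\bar\lambda\in[0,\Lambda_0]^q. \label{eq:dual}
\end{align}
If $\omega>n/(2\Gamma)$, take $\bar\lambda=0$ and use
$J^\star\le J_0(K^\circ)\le n\Gamma^2$.

Otherwise, apply (F4) on $[0,\Lambda_0]^q$ to $g_i(\lambda)=J_i(\Kl)-c_i+\omega$.
Then $\bar\lambda^\top g(\bar\lambda)\ge0$. Comparing $\Kb$ with $K^\circ$ gives
\[
0\le J_0(\Kb)+\bar\lambda^\top g(\bar\lambda)
=\cD(\bar\lambda)+\omega|\bar\lambda|_1
\le n\Gamma^2-\frac{n}{2\Gamma}|\bar\lambda|_1.
\]
So $|\bar\lambda|_1\le2\Gamma^3<\Lambda_0$, which forces $g(\bar\lambda)\le0$. The
gain $\tilde K$ of Theorem~\ref{thm:price} is therefore feasible, and
\[
J_0(\tilde K)\le J_0(\Kb)+\omega\le\cD(\bar\lambda)+\omega(|\bar\lambda|_1+1).
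\]
This proves \eqref{eq:dual}, and with it the last assertion of (b).

Now take $\Lambda=\Lambda_0+(\Lambda_0\omega+1)/\epsilon$. Since
$\min_\cK\Phi\le J^\star$, condition \eqref{eq:crit} holds. The returned gain has
$J_0(K)\le\Phi(K)\le J^\star+\epsilon$. It also satisfies
\[
\cD(\bar\lambda)+(\Lambda-\Lambda_0)\sum_{i\ge1}\max\{J_i(K)-c_i,0\}
\le\Phi(K)\le\cD(\bar\lambda)+\Lambda_0\omega+1.
\]
So its total constraint violation is at most $\epsilon$.
\hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:memory}}\label{ap:memory}

\emph{Step 1: the costs of $\cC(\lambda,\kappa)$.} In the coordinates
$(\hat x,e)$, the closed loop is
\[
e_{t+1}=z^\top(Ge_t+w_t),\qquad
\hat x_{t+1}=F_{\Kl}\hat x_t+(I-Sz^\top)(Ge_t+w_t).
\]
The fixed-point equation reads $V_\kappa=z^\top GV_\kappa G^\top z+z^\top Wz$. Here
$z^\top Wz\succeq I/\Gamma$, because $z^\top S=I$. Hence $z^\top G$ is Schur stable,
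so is the closed loop, and $\Cov(e)=V_\kappa$.

We have $(I-Sz^\top)(W+GV_\kappa G^\top)z=(I-Sz^\top)SV_\kappa=0$. The
cross-covariance $X=\bbE[\hat xe^\top]$ therefore solves $X=F_{\Kl}XG^\top z$, and
so it vanishes. Put $\Delta=\Kl S-\kappa$. Then $u+\Kl x=\Delta e$ and
$\bbE[xe^\top]=SV_\kappa$. By \eqref{eq:pd},
\begin{align}
J_i(\cC(\lambda,\kappa))=J_i(\Kl)+\tr(V_\kappa N_i),\qquad
N_i:=\Delta^\top H_i(\Kl)\Delta-2\Delta^\top E_i(\Kl)S. \label{eq:mcost}
\end{align}
Since $E_\lambda(\Kl)=0$, it follows that
\begin{align}
\cL(\cC(\lambda,\kappa),\lambda)=\cD(\lambda)+
\tr\big(V_\kappa\Delta^\top H_\lambda(\Kl)\Delta\big). \label{eq:mlag}
\end{align}

\emph{Step 2: an arbitrary controller.} Consider the steady state of $\cC$. Let
$\Pi_t$ be the mean-square projection onto the closed linear span of the entries
of $(\zeta_s,y_s)$, $s\le t$. Then $x_t-\Pi_tx_t=Se_t$ for some $e_t\in\bbR^h$.
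Write $V=\Cov(e_t)$. Linear regression on $e_t$ gives
\[
u_t-\Pi_tu_t=-\kappa e_t+\nu_t,\qquad \bbE[\nu_te_t^\top]=0.
\]
The inputs in $\cA$ are fixed by $\Pi_t$, so the rows of $\kappa$ on $\cA$ can be
taken to be zero.

The prediction error $x_{t+1}-\Pi_tx_{t+1}=Ge_t+B\nu_t+w_t$ has covariance at least
$W+GVG^\top$. The vector $\zeta_{t+1}$ is fixed by $\Pi_t$, so only $y_{t+1}$ brings
new information. Hence $e_{t+1}=z_1^\top(x_{t+1}-\Pi_tx_{t+1})$ for some $z_1$ with
$z_1^\top S=I$. Stationarity and \eqref{eq:phi} give $V\succeq\varphi_\kappa(V)$.
Thus $\kappa$ is admissible and $V\succeq V_\kappa$.

For every $\lambda$, the vector $u_t+\Kl x_t$ is the sum of three uncorrelated
terms: its projection under $\Pi_t$, the term $\Delta e_t$, and $\nu_t$. By
\eqref{eq:pd} and \eqref{eq:mlag},
\[
\cL(\cC,\lambda)\ge\cD(\lambda)+\tr\big(V\Delta^\top H_\lambda(\Kl)\Delta\big)
\ge\cL(\cC(\lambda,\kappa),\lambda).
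\]
Apply (F4) to $g_i(\lambda)=J_i(\cC(\lambda,\kappa))-c_i$, which is continuous by
\eqref{eq:mcost}. The resulting $\bar\lambda$ satisfies
\[
\Phi(\cC(\bar\lambda,\kappa))=\cL(\cC(\bar\lambda,\kappa),\bar\lambda)
\le\cL(\cC,\bar\lambda)\le\Phi(\cC).
\]
This proves the first assertion.

\emph{Step 3: the search.} Now put $\Omega=(n+m)\Gamma(1+\Lambda)(1+q)/\epsilon$ and
$\eta=\Omega^{-C}$ for a large absolute constant $C$. Use ``bounded'' and
``small'' as in Appendix~\ref{ap:list}.

Choose $\cC$ within $\epsilon/2$ of the infimum, with
$\Phi(\cC)\le\Phi(K^\circ)$. Then $J_0(\cC)$ is bounded. For the $\kappa$ of Step~2,
\[
I/\Gamma\preceq V_\kappa\preceq V,\qquad \tr V\le\bbE|x|^2,\qquad
\tr(\kappa V\kappa^\top)\le\bbE|u|^2.
\]
So $\|V_\kappa\|$ and $\|\kappa\|_F$ are bounded. By \eqref{eq:lip}, the Lyapunov
equations, and \eqref{eq:mcost}, moving $\bar\lambda$ to the nearest point of an
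$\eta$-grid of $\cY$ changes each cost by a small amount.

At every grid point, the algorithm applies Lemma~\ref{lem:net} with accuracy $\eta$
to the free entries of $\kappa$, on a ball of bounded radius. The quadratic map
consists of the $p=(q+3)h^2$ entries of
\[
G^\top W^{-1}G,\qquad S^\top W^{-1}G,\qquad N_0,\dots,N_q.
\]
For each listed $\kappa'$, it solves the $h\times h$ Riccati equation
$V=\varphi_{\kappa'}(V)$, and discards $\kappa'$ if there is no positive
semidefinite solution. It returns the controller with the least $\Phi$. This takes
$\Omega^{O(p^2)}$ operations.

Let $\kappa'$ be the listed point that matches $\kappa$. By \eqref{eq:mcost}, it
remains to show that $\kappa'$ is admissible and that $V_{\kappa'}-V_\kappa$ is
small. The Woodbury identity gives
\[
\varphi_\kappa(X)^{-1}=S^\top W^{-1}S-
S^\top W^{-1}G\big(X^{-1}+G^\top W^{-1}G\big)^{-1}G^\top W^{-1}S.
\]
For bounded $X\succ0$, both $\varphi_\kappa(X)$ and $\varphi_{\kappa'}(X)$ are
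bounded, by taking $z=S$ in \eqref{eq:phi}. Their difference is therefore small.
Let $\eta'$ be a small number such that this difference has norm at most
$\eta'/\Gamma$ whenever $0\prec X\preceq4V_\kappa$.

Testing \eqref{eq:phi} with the minimizer $z$ at $V_\kappa$ gives
\[
\varphi_\kappa\big((1+\eta')V_\kappa\big)\preceq(1+\eta')V_\kappa-\eta'z^\top Wz
\preceq(1+\eta')V_\kappa-\eta'I/\Gamma.
\]
Hence $\varphi_{\kappa'}((1+\eta')V_\kappa)\preceq(1+\eta')V_\kappa$. So $\kappa'$ is
admissible and $V_{\kappa'}\preceq(1+\eta')V_\kappa$. Exchanging the roles of
$\kappa$ and $\kappa'$ gives $V_\kappa\preceq(1+\eta')V_{\kappa'}$. For $C$ large,
the total change in $\Phi$ is at most $\epsilon/2$.
\hfill\qedsymbol

\end{document}
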